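\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\PO}{\mathcal{P}_{\mathcal{O}}}
\newcommand{\PT}{\mathcal{P}_{\mathcal{T}}}
\newcommand{\PN}{\mathcal{P}_{\mathcal{T}^{\bot}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A Certificate-Free Proof of Robust Data Recovery by {\em LS-Decomposition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensor networks deliver data matrices that are incomplete, noisy, and partly corrupted. Liu, Wang, Kong, Qiu and Wu gave an error bound for recovering the low-rank part of such a matrix by a convex program, called {\em LS-Decomposition}. Their argument imports a dual certificate from the theory of robust principal component analysis, and building that certificate is the hard part of the theory. In this paper, we give a short proof that needs no certificate. First, we show that the theorem requires a lower bound on the sampling rate, which its original statement omits. Second, we prove the theorem under a bound that is optimal up to a constant factor, using only a comparison of random signs, scalar Chernoff bounds, and a net of the sphere. For $n\times n$ matrices with sampling rate $p$ and noise level $\delta$, the error bound improves from $O(n^{3/2}p^{-1/2}\delta)$ to $(4n\sqrt p+2)\delta$, and the values of the anomalies may be adversarial.
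\end{abstract}

\section{Introduction}

The readings of a wireless sensor network form a matrix, with one row per node and one column per time slot, which is commonly modeled as low-rank. The sink, however, sees this matrix only through {\em lost packets, small noise, and a few gross anomalies}. Liu et al.\ \cite{Liu} handle all three by minimizing a nuclear norm plus an $\ell_1$-norm. Their main result \cite[Theorem 1]{Liu} states that the recovery error is, with high probability, at most
\begin{equation}\label{old}
\big(8n\sqrt{40n+40n/p+5}+\sqrt2\big)\delta,
\end{equation}
where $n$ is the larger dimension, $p$ is the sampling rate, and $\delta$ is the noise level.

Most of the work behind this statement lies outside \cite{Liu}. The argument there takes a dual certificate from \cite{CLMW} and two lemmas from \cite{Zhou}. The certificate in turn requires an iterative golfing construction, a Neumann series, concentration of random operators, and a reduction from fixed signs to random signs.

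In this paper, we prove the theorem directly. Changing the low-rank matrix by $H$ costs the $\ell_1$-mass of $H$ on the clean observations, and saves at most its $\ell_1$-mass on the corrupted ones. It is therefore enough to estimate, for all $H$ at once, the $\ell_1$-mass of $H$ on a random set. A comparison of random signs reduces this task to bounding a {\em linear} form $\langle W,H\rangle$, where $W$ has independent entries in $\{0,\pm1\}$. Splitting $W$ along the tangent space $\mathcal T$ of the low-rank matrix gives
\begin{equation}\label{split}
\langle W,H\rangle=\langle \PT W,H\rangle+\langle W,\PN H\rangle
\le \|\PT W\|_\infty\|H\|_1+\|W\|\,\|\PN H\|_* ,
\end{equation}
and each of the two random norms is controlled by a union bound. None of the four tools listed above is needed.

Section II reviews earlier proofs and the sources of our ideas, and Section III fixes the model. Section IV states the guarantees and explains their conditions. Section V concludes, and the complete proofs are in the appendix.

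\section{Related Work}

We discuss proofs based on certificates first, and then the direct arguments on which we build.

Cand\`es, Li, Ma and Wright \cite{CLMW} proved exact separation of low-rank and sparse matrices, using the golfing scheme of Gross \cite{Gross} for one part of their certificate. Zhou et al.\ \cite{Zhou} deduced the error bound $(8\sqrt5\,n+\sqrt2)\delta$ under full observation, following Cand\`es and Plan \cite{Plan}. Wong and Lee \cite{Wong} give a related stability result with missing entries. Small sampling rates were treated in the noiseless case by Chen et al.\ \cite{CJSC} and by Li \cite{Li}. Li's proof is the simplest that we know for this problem, and it still uses golfing, operator concentration and derandomization of signs. For completion without anomalies, Hariri \cite{Hariri} and Yan et al.\ \cite{Yan} recently reached the optimal sampling rate with refined certificates. They assume a weaker form of incoherence, so our results do not contain theirs.

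Comparing the $\ell_1$-mass on clean and on corrupted measurements is a familiar principle in error correction \cite{CT}. Our Lemma \ref{compare} is also classical: it combines symmetrization with a special case of the contraction principle \cite[Theorem 4.12]{LT}, and we include its short proof. These tools are standard in statistical error bounds for completing matrices with bounded entries \cite{NW,KLT}. The idea of following contraction by a projection and $\ell_1$--$\ell_\infty$ duality comes from the work of Cohen and Peng on $\ell_1$ subspace embeddings \cite[Section 8]{CP}, which follows Talagrand \cite{Tal}. In robust principal component analysis, the closest estimate to ours is due to Gong, Lai and Ma \cite[Theorem 2]{GLM}. To study a nonconvex program, they bound the sampled $\ell_1$-norm of matrices in $\mathcal T$ by generic chaining, for ranks up to about $\sqrt n/\log n$. The step we add is (\ref{split}). It extends the Cohen--Peng argument from the subspace $\mathcal T$ to all matrices, at a price that the nuclear norm in the objective pays.

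\section{System Model and Problem Statement}

\subsection{Notations}

Data matrices are real and of size $N\times T$. Put $n=\max(N,T)\ge2$ and $n_0=\min(N,T)$. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, the inner product $\langle\cdot,\cdot\rangle$, and the absolute value $|H|$ are taken entrywise. For a pair, $\|(L,S)\|_F^2=\|L\|_F^2+\|S\|_F^2$. For $\Lambda\subset[N]\times[T]$, the operator $\cP_\Lambda$ sets the entries outside $\Lambda$ to zero. We write $\Lambda\sim\mathrm{Ber}(q)$ if $\Lambda$ contains each index independently with probability $q$.

Let $L=U\Sigma V^*$ be the compact singular value decomposition of a fixed matrix of rank $r\ge1$. Its tangent space $\mathcal T$ is defined by the orthogonal projections
\[
\PN H=(I-UU^*)H(I-VV^*),\qquad \PT H=H-\PN H .
\]

\subsection{Measurement Model}

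The readings are $R=L+S+Z$, where $\|Z\|_F\le\delta$ and the anomaly matrix $S$ vanishes outside a set $\Omega$. The sink receives $\PO R$. The sets $\cO$ and $\Omega$ are independent and uniformly distributed with prescribed sizes, and $|\cO|=m=pNT$. Other distributions are covered in Remark \ref{models}. As in \cite{Liu}, the matrix $L$ is incoherent:
\begin{equation}\label{inc}
\max_i\|U^*e_i\|^2\le\frac{\mu r}{N},\qquad
\max_j\|V^*e_j\|^2\le\frac{\mu r}{T},\qquad
\|UV^*\|_\infty\le\sqrt{\frac{\mu r}{NT}} .
\end{equation}
We abbreviate $\nu=\mu r/n_0$. Since $\sum_i\|U^*e_i\|^2=r$, we have $\mu\ge1$ and $\nu\ge1/n_0$. Anomalies outside $\cO$ do not affect the data, so we follow the convention of \cite{Liu} and replace $S$ by $\PO S$.

\subsection{Problem Statement}

\begin{problem}[LS-Decomposition]
Estimate $X=(L,S)$ by a minimizer $\hat X=(\hat L,\hat S)$ of
\begin{equation}\label{LSD}
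\min_{L',S'}\ \|L'\|_*+\lambda\|S'\|_1\qquad\text{s.t.}\quad\|\PO(R-L'-S')\|_F\le\delta .
\end{equation}
\end{problem}

The weight chosen in \cite{Liu} is $\lambda=1/\sqrt n$.

\section{Conditions and Performance Guarantees}

\subsection{Conditions for Recovery}

Read literally, \cite[Theorem 1]{Liu} is false in two respects, so any proof must make the following two conditions explicit.

\subsubsection{The Sampling Rate is Not Too Small}
The original statement places no restriction on $p$. Take $N=T=n$, $S=Z=0$ and $\delta=0$, and let $L$ be one on a $b\times b$ block and zero elsewhere. Then $\|L\|_*=b$, and (\ref{inc}) holds with $r=1$ and $\mu=n^2/b^2$, so that $\nu=n/b^2$. All hypotheses in \cite{Liu} are met once $b$ exceeds a large multiple of $\sqrt n\log n$. The pair $(0,\PO L)$ is feasible, and its expected cost is $pb^2/\sqrt n=bp/\sqrt\nu$. If $p\le\sqrt\nu/2$, Markov's inequality shows that it is strictly cheaper than $(L,0)$ with probability at least $1/2$, although (\ref{old}) promises exact recovery. Hence the theorem needs $p$ to be at least of order $\sqrt\nu$. We assume no more than this.

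\subsubsection{Rectangular Matrices are Properly Normalized}
The hypotheses in \cite{Liu} are $r\le\rho_rn\mu^{-1}(\log n)^{-2}$ and $|\Omega|\le\rho_sn^2$. The first admits a single row of ones, whose missing entries (\ref{LSD}) fills with zeros. The second allows every entry to be corrupted when $N\le\rho_sT$. We use the standard rectangular form of these hypotheses \cite[Section VI]{Zhou}, which is identical to them when $N=T$.

\subsection{Theoretic Guarantees}

\begin{theorem}\label{main}
There are numerical constants $\rho_r,\rho_s,C_0>0$ with the following property. Let $\lambda=1/\sqrt n$, let $L$ satisfy (\ref{inc}), and assume
\begin{equation}\label{hyp}
r\le\rho_r\,n_0\,\mu^{-1}(\log n)^{-2},\qquad|\Omega|\le\rho_sNT,\qquad p\ge C_0\sqrt\nu .
\end{equation}
Then, with probability at least $1-n^{-10}$ over $\cO$ and $\Omega$, for all $S$ and $Z$ allowed by the model, every minimizer of (\ref{LSD}) obeys
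\begin{equation}\label{new}
\max\big\{\|\hat X-X\|_F,\ \|\hat L+\hat S-L-S\|_F\big\}\le(4\sqrt m+2)\,\delta .
\end{equation}
\end{theorem}

Since $m\le n^2$, (\ref{new}) implies the bound (\ref{old}). The two errors in (\ref{new}) are written as equal in \cite{Liu}; they differ in general, so we bound both. The further assumption $\|\cP_\Omega\PT\|\le1/2$ made there is not needed. Our constants satisfy $\rho_r=C_0^{-2}$, so the condition on $p$ follows from the rank condition whenever $p\ge1/\log n$. They are chosen for ease of checking and are far from practical values.

The counterexample above is caused by the weight $1/\sqrt n$. With a rescaled weight, the same proof reaches lower sampling rates.

\begin{theorem}\label{sparse}
There is a numerical constant $C_1$ with the following property. Let $\lambda=1/\sqrt{np}$, let $L$ satisfy (\ref{inc}), and assume $|\Omega|\le\rho_sNT$ and $p\ge C_1\nu\log n$. Then the conclusion of Theorem \ref{main} holds with the error bound $(4\sqrt{NT}+2)\delta$.
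\end{theorem}

For comparison, \cite[Theorem 1.3]{Li} treats $\delta=0$, fixed signs and $\lambda=1/\sqrt{np\log n}$, and requires $p$ of order $\nu\log^2n$.

\section{Conclusion}

We derived the recovery guarantee for LS-Decomposition from one uniform estimate on sampled $\ell_1$-norms, applied once to the clean observations and once to the corrupted ones. The signs of the anomalies never enter the argument, and the noise enters only through the triangle inequality. The proof gives a smaller error bound, and it determines up to a constant the sampling rate that the theorem requires.

\appendix[Proofs]

\subsection{Proof of Theorem \ref{main}}

Write $A_{ij}=\PT(e_ie_j^*)$. Incoherence is used through three facts.
\begin{itemize}
\item The last condition in (\ref{inc}) reads $\|UV^*\|_\infty\le\sqrt{\nu/n}$.
\item We have $\|A_{ij}\|_F^2=1-(1-\|U^*e_i\|^2)(1-\|V^*e_j\|^2)$, and the $(k,l)$ entry of $A_{ij}$ is $\langle A_{ij},A_{kl}\rangle$. Therefore
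\begin{equation}\label{A}
\|A_{ij}\|_F^2\le2\nu,\qquad\|A_{ij}\|_\infty\le2\nu .
\end{equation}
\item Since $H=\sum_{ij}H_{ij}A_{ij}+\PN H$, every matrix $H$ satisfies
\begin{equation}\label{frob}
\|H\|_F\le\sqrt{2\nu}\,\|H\|_1+\|\PN H\|_* .
\end{equation}
\end{itemize}

We need two lemmas. The first removes absolute values.

\begin{lemma}\label{compare}
Let $\xi$ be a random matrix with independent entries in $\{0,1\}$, let $\xi'$ be an independent copy, and put $W=\xi-\xi'$. For every nonempty bounded set $\cK$ of matrices, every convex nondecreasing $\Phi:\mathbb R\to\mathbb R$, and either choice of sign,
\[
\EE\,\Phi\Big(\sup_{H\in\cK}\pm\langle\xi-\EE\xi,|H|\rangle\Big)\le\EE\,\Phi\Big(\sup_{H\in\cK}\langle W,H\rangle\Big).
\]
\end{lemma}

\begin{proof}
The entries of $W$ are independent and symmetric. By Jensen's inequality in $\xi'$, the left side is at most $\EE\,\Phi(\sup_{\cK}\langle W,|H|\rangle)$. We now replace $|H_{ij}|$ by $H_{ij}$ one entry at a time. Condition on $w=|W_{ij}|$ and on all other entries of $W$, and let $a(H)$ be the current contribution of those other entries. With $\alpha_\pm=\sup_{\cK}(a(H)\pm wH_{ij})$, we have
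\[
\sup_{\cK}\big(a(H)+w|H_{ij}|\big)=\max(\alpha_+,\alpha_-),\qquad
\sup_{\cK}\big(a(H)-w|H_{ij}|\big)\le\min(\alpha_+,\alpha_-).
\]
So the conditional expectation before the replacement is at most $\frac12(\Phi(\alpha_+)+\Phi(\alpha_-))$, which is its value after the replacement.
\end{proof}

The second lemma is the sampling estimate. Fix the constants $\sigma^2=2^{-15}$ and $q_0=\frac12e^{-1/\sigma^2}$.

\begin{lemma}\label{sample}
Let $\Lambda\sim\mathrm{Ber}(q)$, where $2^{12}\nu\log n\le q\le q_0$. With probability at least $1-6n^{-13}$, every matrix $H$ satisfies
\begin{equation}\label{l1}
\Big|\,\|\cP_\Lambda H\|_1-q\|H\|_1\Big|\le\frac q2\|H\|_1+\frac{\sqrt n}4\|\PN H\|_* .
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi$ be the indicator matrix of $\Lambda$, so that the left side of (\ref{l1}) is the absolute value of $\langle\xi-\EE\xi,|H|\rangle$. Take $W$ as in Lemma \ref{compare}. Its entries satisfy
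\begin{equation}\label{mgf}
\EE e^{tW_{ij}}\le1+2q(\cosh t-1).
\end{equation}

\textbf{Bound $\|\PT W\|_\infty$.}
For $|t|\le1$, the right side of (\ref{mgf}) is at most $e^{2qt^2}$. The $(i,j)$ entry of $\PT W$ is $\langle W,A_{ij}\rangle$. By (\ref{A}) and Markov's inequality with $s=1/(32\nu)$,
\[
\PP\big(\pm\langle W,A_{ij}\rangle>q/4\big)\le e^{4q\nu s^2-sq/4}=e^{-q/(256\nu)}\le n^{-16}.
\]
Thus $\|\PT W\|_\infty\le q/4$, except with probability $2n^{-14}$.

\textbf{Bound $\|W\|$.}
For $k\ge1$ we have $2q\le e^{-1/\sigma^2}\le k!\,\sigma^{2k}$, and hence $2q/(2k)!\le\sigma^{2k}/k!$. Comparing power series in (\ref{mgf}) gives $\EE e^{tW_{ij}}\le e^{\sigma^2t^2}$ for all $t$. For unit vectors $x,y$, it follows that $\EE e^{tx^*Wy}\le e^{\sigma^2t^2}$, and so
\[
\PP\big(x^*Wy>\sqrt n/16\big)\le e^{-n/(1024\sigma^2)}=e^{-32n}.
\]
By the volume bound, the unit spheres of $\mathbb R^N$ and $\mathbb R^T$ have $\frac14$-nets of at most $9^n$ points each. Approximating the top singular vectors gives $\|W\|\le\max x^*Wy+\frac12\|W\|$, where the maximum is over the nets. Thus $\|W\|\le\sqrt n/8$, except with probability $81^ne^{-32n}\le n^{-14}$.

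\textbf{Compare.}
Let $\cK$ be the unit ball of the norm $\frac q4\|H\|_1+\frac{\sqrt n}8\|\PN H\|_*$, and put
\[
Y=\sup_{\cK}\langle W,H\rangle,\qquad D_\pm=\sup_{\cK}\pm\langle\xi-\EE\xi,|H|\rangle .
\]
By (\ref{split}) and the two bounds above, $\PP(Y>1)\le3n^{-14}$. Also $Y\le4/q\le n$ always, because $\|W\|_\infty\le1$ and $\nu\ge1/n$. Lemma \ref{compare} with $\Phi(u)=\max(u-1,0)$ yields
\[
\PP(D_\pm>2)\le\EE\,\Phi(D_\pm)\le\EE\,\Phi(Y)\le3n^{-13}.
\]
By homogeneity, (\ref{l1}) holds for all $H$ when $D_+\le2$ and $D_-\le2$.
\end{proof}

We now prove the theorem with $C_0=16/q_0$, $\rho_s=1/C_0$ and $\rho_r=1/C_0^2$. Put $q=q_0p$. The hypotheses (\ref{hyp}) give $n\ge1/\nu\ge C_0^2$ and $\sqrt\nu\log n\le\sqrt{\rho_r}\le2^{-10}$, and therefore
\begin{equation}\label{q}
q\ge16\sqrt\nu\ge2^{14}\nu\log n .
\end{equation}

\textbf{A. The clean observations outweigh the corrupted ones.}
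Let $G=\cO\setminus\Omega$ and $B=\cO\cap\Omega$. List $G$ in random order, followed by its complement in random order. The law of $G$ is invariant under permutations of $[N]\times[T]$, so this list is a uniformly random ordering. Its initial segment of independent $\mathrm{Binomial}(NT,q)$ length is therefore a set $\Lambda_1\sim\mathrm{Ber}(q)$. In the same way, build $\Lambda_2\sim\mathrm{Ber}(q/4)$ from $B$.

We have $\EE|\Lambda_1|=q_0m$, $\EE|\Lambda_2|=q_0m/4$ and $\EE|B|\le q_0m/16$. For a binomial or hypergeometric variable $J$, the Chernoff bounds \cite{Hoeffding} state that $\PP(J\ge2a)\le e^{-a/3}$ if $a\ge\EE J$, and that $\PP(J\le\EE J/2)\le e^{-\EE J/8}$. Hence, except with probability $3e^{-q_0m/48}$,
\[
|B|\le q_0m/8\le|\Lambda_2|,\qquad|\Lambda_1|\le2q_0m\le m-|B|=|G|,
\]
and then $B\subset\Lambda_2$ and $\Lambda_1\subset G$. The exceptional probability is at most $3n^{-13}$, since $q_0m=qNT\ge2^{14}n\log n$.

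By (\ref{q}), Lemma \ref{sample} applies to both $\Lambda_1$ and $\Lambda_2$. So with probability at least $1-15n^{-13}\ge1-n^{-10}$, every $H$ satisfies
\begin{equation}\label{gap}
\|\cP_GH\|_1-\|\cP_BH\|_1\ge\Big(\frac q2-\frac{3q}8\Big)\|H\|_1-\frac{\sqrt n}2\|\PN H\|_* .
\end{equation}
Since $q/8\ge2\sqrt\nu$ and $\lambda=1/\sqrt n$, this gives
\begin{equation}\label{key}
\lambda\big(\|\cP_GH\|_1-\|\cP_BH\|_1\big)\ge2\sqrt{\nu/n}\,\|H\|_1-\frac12\|\PN H\|_* .
\end{equation}
The rest of the proof is deterministic.

\textbf{B. Bound the error.}
The matrix $\hat S$ vanishes outside $\cO$, since otherwise $(\hat L,\PO\hat S)$ would be feasible and cheaper. Put $H=\hat L-L$ and $E=\PO(\hat L+\hat S-L-S)$, so that $\hat S=S-\PO H+E$. Both $X$ and $\hat X$ are feasible, so $\|E\|_F\le2\delta$ and $\|E\|_1\le2\sqrt m\,\delta$. As $S$ vanishes outside $B$, the triangle inequality gives
\begin{equation}\label{S}
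\|\hat S\|_1\ge\|S\|_1+\|\cP_GH\|_1-\|\cP_BH\|_1-2\sqrt m\,\delta .
\end{equation}
Let $U_1\Sigma_1V_1^*$ be the compact singular value decomposition of $\PN H$. Since $U^*U_1=0$ and $V^*V_1=0$, the matrix $UV^*+U_1V_1^*$ has spectral norm one. Pairing it with $\hat L=L+H$ gives
\begin{equation}\label{L}
\|\hat L\|_*\ge\|L\|_*+\langle UV^*,H\rangle+\|\PN H\|_*\ge\|L\|_*-\sqrt{\nu/n}\,\|H\|_1+\|\PN H\|_* .
\end{equation}
Insert (\ref{S}) and (\ref{L}) into the optimality relation $\|\hat L\|_*+\lambda\|\hat S\|_1\le\|L\|_*+\lambda\|S\|_1$, and apply (\ref{key}). The result is
\[
\sqrt{\nu/n}\,\|H\|_1+\frac12\|\PN H\|_*\le2\lambda\sqrt m\,\delta .
\]
By (\ref{frob}), $\|H\|_F$ is at most $\sqrt{2n}$ times the left side. Finally,
\[
\hat X-X=(H,-\PO H)+(0,E),\qquad\hat L+\hat S-L-S=(H-\PO H)+E,
\]
so both errors are at most
\begin{equation}\label{final}
\sqrt2\,\|H\|_F+2\delta\le\big(4\lambda\sqrt{nm}+2\big)\delta .
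\end{equation}
For $\lambda=1/\sqrt n$, this is (\ref{new}). \hfill$\square$

\begin{remark}\label{models}
The distribution of $(\cO,\Omega)$ was used only to obtain $\Lambda_1\subset G$ and $B\subset\Lambda_2$. The proof is unchanged if $\Omega$ is drawn uniformly inside $\cO$ with $|\Omega|\le\rho_sm$. It also covers non-uniform sampling in which the indices are independent, each lying in $G$ with probability at least $p/2$ and in $B$ with probability at most $\rho_sp$. In that case the two inclusions are arranged index by index, and $m$ in (\ref{new}) denotes $|\cO|$.
\end{remark}

\subsection{Proof of Theorem \ref{sparse}}

Only the bound on $\|W\|$ changes. We use the following result of Bandeira and van Handel \cite[Corollary 3.12]{BvH}. Let $M$ be a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent, symmetrically distributed, and bounded by one in absolute value. Put $v=\max_i\sum_j\EE M_{ij}^2$. Then $\PP(\|M\|\ge3\sqrt v+t)\le de^{-t^2/c}$ for all $t\ge0$, where $c$ is a numerical constant.

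In Lemma \ref{sample}, suppose that $q\le q_0p$, and take $M=\left(\begin{smallmatrix}0&W\\W^*&0\end{smallmatrix}\right)$ and $t=\sqrt{np}/16$. Then $\|M\|=\|W\|$ and $3\sqrt v\le3\sqrt{2q_0np}\le t$. Since $np\ge C_1\log n$, for large $C_1$ we obtain
\[
\PP\big(\|W\|>\sqrt{np}/8\big)\le2ne^{-np/(256c)}\le n^{-14}.
\]
Hence, for such $q$, Lemma \ref{sample} holds with $\sqrt{np}$ in place of $\sqrt n$.

Now put $q=q_0p$. For large $C_1$ we have $q\ge2^{14}\nu\log n$ and $p\ge C_0^2\nu$, so that $n\ge C_0^2$. Step A then gives (\ref{gap}) with $\sqrt{np}$ in place of $\sqrt n$. For $\lambda=1/\sqrt{np}$ we have $\lambda q/8=(q_0/8)\sqrt{p/n}\ge2\sqrt{\nu/n}$, so (\ref{key}) follows. Step B derives (\ref{final}) from (\ref{key}) for any $\lambda>0$, and here $\lambda\sqrt{nm}=\sqrt{NT}$. \hfill$\square$

\end{document}
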